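# Log-Free Tensor-Based Compressive Sensing: Stable Polynomial-Time Recovery of Fixed-Order Block-Sparse Tensors with Blocks of at Least Polylogarithmic Side

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An $n_1\times\cdots\times n_d$ tensor is block-sparse if its nonzero entries lie in an unknown $k_1\times\cdots\times k_d$ subtensor. It has $K=k_1\cdots k_d$ free entries, but sensing it stably with one Kronecker product costs $K$ times a product of $d$ logarithms. We show that, for blocks of at least polylogarithmic side, all of these logarithms can be removed while keeping separable sensing and polynomial-time decoding. Fix $d\ge2$ and let $\ell=\max_j\log(en_j/k_j)$. We give $O(K(1+\ell^d/\min_jk_j))$ random nonadaptive rank-one measurements from which, with probability at least $0.9$, one algorithm recovers every block-sparse tensor. The error is at most a constant times the norm of an arbitrary noise vector. When every $k_j\ge\ell^d$, the number of measurements is $O(K)$, which is optimal up to a factor depending on $d$. The main step shows that a Kronecker sketch with only $O(k_j)$ rows in each mode locates the block, apart from terms that each have rank $O(\ell)$ in some mode. A second separable sketch recovers those terms. For cubic blocks of side $k\le n^{1/2-\gamma}$, we also give low-degree evidence that dense Gaussian measurements cannot achieve this rate efficiently.

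**INDEX TERMS** Compressive sensing, multi-dimensional block-sparsity, separable measurements, greedy algorithm, sample complexity.

## I. INTRODUCTION

Tensor-based compressive sensing replaces a large sensing matrix by small matrices acting on the separate modes of a signal [2]. Each measurement is then separable, meaning that it is an inner product with a rank-one pattern. Caiafa and Cichocki [3] paired this architecture with multi-dimensional block-sparsity. Zhao, Fu, Ren and Wang [1] scored atoms by the Frobenius norms of tensor bands and added a refinement step. They obtained uniform, noise-robust recovery when every factor has a restricted isometry property (RIP), and suggested that their sufficient condition could be relaxed.

Behind this work is a basic question. Can block structure bring the number of measurements down to the order of the number of unknown entries, with separable sensing and an efficient, stable decoder? For an $n\times\cdots\times n$ tensor with a $k\times\cdots\times k$ block, the known uniform guarantees with bounded noise amplification compare as follows.

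| Approach | Order of measurements, $d$ fixed | Separable | Polynomial time |
|---|---|---|---|
| One Kronecker product [1], [2], [5] | $k^d\log^d(en/k)$ | yes | yes |
| Ordinary sparse recovery [8] | $k^d\log(en/k)$ | no | yes |
| Model-based recovery [9] | $k^d+k\log(en/k)$ | no | not known |
| This paper, for $k\ge\log^d(en/k)$ | $k^d$ | yes | yes |

No better analysis or decoder can change the first row (Theorem 4). That barrier also applies to the Kronecker schemes in [4], [6], [7]. The third row requires projection onto the model, which contains the densest subgraph problem already for matrices. Hegde, Indyk and Schmidt [10] showed that suitable approximate projections suffice, but Foucart, Gribonval, Jacques and Rauhut [11] identified an obstruction to computing them for this model. The efficient schemes in [11] use order $k^2\log(en/k)$ measurements for a general $k\times k$ block. Algebraic methods need only $2k^d$ noiseless measurements [8], but do not have bounded noise amplification. We know of no earlier uniform, stable, polynomial-time scheme with $O(k^d)$ measurements, separable or not.

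Our contributions are as follows.

- For fixed $d\ge2$, we recover all block-sparse tensors stably and in polynomial time from $O(K(1+\ell^d/\min_jk_j))$ separable measurements (Theorem 3). This is the optimal order $K$ when $\min_jk_j\ge\ell^d$.
- We show that a greedy rule extracts most of the signal from Gaussian factors with $O(k_j)$ rows, although such factors need not have the RIP. What it misses is a sum of terms of low mode rank (Theorems 1 and 2).
- We prove that a single Kronecker product cannot avoid the logarithms (Theorem 4). For cubic blocks with $k\le n^{1/2-\gamma}$, we prove a low-degree lower bound for dense Gaussian measurements (Theorem 5). The latter is evidence of computational hardness, not a proof of it.

Several ingredients are borrowed. Band norms come from [1]. Reweighting the singular values of the residual comes from rank-aware joint sparse recovery [12]–[14]. There it is known that $O(k)$ rows suffice for a fixed, suitably nondegenerate signal of rank at least $\log n$. Our signals may have any rank and may depend on the sensing matrices. Nested measurements are used in [11], [15], the sum-of-nuclear-norms penalty is from [16], and $\ell_1$ bounds for rank-one measurements appear in [18]. The new elements are the voting rule, the decomposition it produces, and their use to avoid projection onto the model.

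Section II defines the measurements. Section III presents the algorithm, its analysis and the lower bounds. Section IV treats approximately block-sparse signals, and Section V concludes. The longer proofs are in the Appendix.

## II. PRELIMINARIES

### A. NOTATION AND DEFINITIONS

The order $d\ge2$ is fixed. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $d$. We write $X_{(j)}$ for the mode-$j$ unfolding of $X$, whose rows are the mode-$j$ *bands*, and $\times_j$ for the mode-$j$ product. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. For an index set $S$, $I_S$ is the coordinate projector and $\Phi_S$ is the column submatrix of $\Phi$. The orthogonal projector onto the range of $\Phi_S$ is $P_S$.

Let $1\le k_j\le n_j$. For an integer $c\ge1$, $\Sigma_{ck}$ is the set of tensors in $\mathbb R^{n_1\times\cdots\times n_d}$ supported on some $T_1\times\cdots\times T_d$ with $|T_j|\le ck_j$. Put

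$$K=\prod_jk_j,\qquad \ell=\max_j\log\frac{en_j}{k_j},\qquad \Lambda=K\Big(1+\frac{\ell^d}{\min_jk_j}\Big),\qquad \delta=\frac1{50}.$$

There are at most $e^{ck_j\ell}$ subsets of $\{1,\dots,n_j\}$ of size at most $ck_j$.

**Definition 1.** A matrix $\Phi$ has *defect at most $b$ at order $s$* if, whenever $|S|\le s$,

$$\sum_{i=1}^{|S|}\operatorname{dist}\big(\sigma_i(\Phi_S),[1-\delta,1+\delta]\big)^2\le b .$$

Defect zero is the RIP. A positive defect allows a few badly conditioned directions on each support.

### B. PROBLEM STATEMENT

We seek a linear map $\mathcal M$ with few rows, all rank-one, and a decoder that recovers every $X\in\Sigma_k$ from $\mathcal M(X)$ plus arbitrary noise. To make noise amplification meaningful, the mean squared column norm of $\mathcal M$ must be bounded.

Our map uses the following independent random objects.

- $\Phi_j$ is $m_j\times n_j$ with independent $N(0,1/m_j)$ entries, where $m_j=\lceil C_1k_j\rceil$.
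- $\Psi_j$ is $M_j\times n_j$ with independent $N(0,1/M_j)$ entries, where $M_j=\lceil C_1k_j\ell\rceil$.
- $g_{a,j}$ is uniform on $\{\pm1\}^{M_j}$ for $1\le a\le q$, where $q=\lceil C_3\Lambda\rceil$.

The constants $C_1$ and $C_3$ depend only on $d$ and are fixed below. Write $\Phi(X)=X\times_1\Phi_1\cdots\times_d\Phi_d$, and define $\Psi(X)$ likewise. Set

$$G_a=g_{a,1}\otimes\cdots\otimes g_{a,d},\qquad \mathcal A(W)=q^{-1/2}\big(\langle W,G_a\rangle\big)_{a\le q}.$$

The data are

$$Y=\Phi(X)+E,\qquad z=\mathcal A(\Psi(X))+e, \tag{1}$$

where $E$ and $e$ are noise. Thus $\mathcal M=(\Phi,\mathcal A\Psi)$ has $\prod_jm_j+q\lesssim\Lambda$ rows. Every row is separable, since the pattern of $z_a$ is $q^{-1/2}\bigotimes_j\Psi_j^Tg_{a,j}$. The large tensor $\Psi(X)$ is never measured. Independence gives

$$\mathbb E\|\mathcal M(Z)\|_2^2=2\|Z\|_F^2\quad\text{for each fixed }Z. \tag{2}$$

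The next two lemmas are proved in Appendix A.

**Lemma 1.** If $C_1$ is large enough, then with probability at least $0.98$, every $\Phi_j$ has defect at most $\ell$ and every $\Psi_j$ has defect zero, both at order $9k_j$.

On this event, applying one mode at a time gives

$$(1-\delta)^d\|X\|_F\le\|\Psi(X)\|_F\le(1+\delta)^d\|X\|_F,\qquad X\in\Sigma_{9k}. \tag{3}$$

**Lemma 2.** Let a matrix $\Phi$ have defect at most $b$ at order $s$, and let $|S|\le s$. Then $\Phi_S$ has at most $5b$ singular values below $1/2$. Moreover, every matrix $R$ with as many rows as $\Phi$ satisfies

$$(1-\delta)\|P_SR\|_F-\sqrt b\,\|R\|\le\|\Phi_S^TR\|_F\le(1+\delta)\|R\|_F+\sqrt b\,\|R\|. \tag{4}$$

## III. PROPOSED ALGORITHM

### A. DESCRIPTION OF THE ALGORITHM

#### 1) Overview

The matrices $\Phi_j$ are too short to have the RIP in general, but on each support they fail in only $O(\ell)$ directions. We use $Y$ to find short lists of bands that account for everything except a low-rank remainder. Given the lists, $\Psi(X)$ lies near a known subspace plus low-rank terms, so it can be estimated from $z$ by convex optimization. The estimate is then decoded as an ordinary Kronecker sketch.

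#### 2) Band voting

The greedy step clips the leading singular values of the residual, so that a few bad directions cannot dominate the scores. A high score does not admit an atom by itself unless it is the maximum. Instead, atoms collect votes over successive passes.

**Algorithm 1: $\mathrm{Vote}(\Phi,Y,s,\rho)$.** The input consists of matrices $\Phi=[\phi_1,\dots,\phi_n]$ and $Y$, and integers $s,\rho\ge1$. Start with $L=\emptyset$ and $v=0\in\mathbb R^n$. Repeat the following pass, and return $L$ on stopping.

1. Set $R=(I-P_L)Y$. Stop if $\operatorname{rank}R<\rho$.
2. Form $\widetilde R$ by replacing each singular value $\sigma_i(R)$ with $\min\{\sigma_i(R),\sigma_\rho(R)\}$.
3. Compute the scores $c_i=\|\phi_i^T\widetilde R\|_2^2$. Stop if they all vanish.
4. Let $\Delta$ index the $\min(s,n)$ largest scores. For $i\in\Delta$, add $c_i/\max_hc_h$ to $v_i$.
5. Set $L'=\{i:v_i\ge1\}$. Stop if $|L'|>2s$. Otherwise replace $L$ by $L'$.

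Scores vanish on $L$, so each completed pass admits a new atom. There are at most $2s+1$ passes, and the output satisfies $|L|\le2s$.

#### 3) Correction and refinement

For $W\in\mathbb R^{M_1\times\cdots\times M_d}$, define $\mathrm{Dec}(W)$ as follows. Compute the lists $\mathrm{Vote}(\Psi_j,W_{(j)},k_j,1)$ for all $j$. Then minimize $\|W-\Psi(X')\|_F$ over tensors $X'$ supported on the product of these lists. Always $\mathrm{Dec}(W)\in\Sigma_{2k}$.

Fix

$$\rho_0=\lceil2500\,\ell\rceil,\qquad r=d(\rho_0+5\ell),\qquad \kappa=3^{-d}/8 .$$

For lists $L=(L_1,\dots,L_d)$, let $\mathcal V_L$ be the image under $\Psi$ of the tensors supported on $L_1\times\cdots\times L_d$. Define two seminorms:

$$\|W\|_{\mathcal A}=q^{-1/2}\|\mathcal A(W)\|_1,$$

$$\|W\|_L=\min\Big\{r^{-1/2}\sum_j\|(U_j)_{(j)}\|_*\ :\ W-\sum_jU_j\in\mathcal V_L\Big\}.$$

The parameter $\varepsilon\in(0,1)$ below depends only on $d$ and is specified in (8).

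**Algorithm 2.** Start with $X^0=0$. For $t=0,1,\dots$:

1. Set $Y^t=Y-\Phi(X^t)$ and $z^t=z-\mathcal A(\Psi(X^t))$.
2. For each $j$, set $L_j=\mathrm{Vote}(\Phi_j,Y^t_{(j)},3k_j,\rho_0)$.
3. Find a minimizer $\widehat W$ of
$$f(W)=q^{-1/2}\|\mathcal A(W)-z^t\|_1+\kappa\varepsilon\|W\|_L .$$
4. Set $X^{t+1}=\mathrm{Dec}(\Psi(X^t)+\widehat W)$.

The algorithm does not need to know the noise level.

### B. CONVERGENCE

We begin with the guarantee for one mode.

**Theorem 1.** Let a matrix $\Phi$ have defect at most $b$ at order $3s$, and let $\rho\ge\max\{1,b/\delta^2\}$ be an integer. Suppose $Y=\Phi Z+E$, where $Z$ has at most $s$ nonzero rows. If $L=\mathrm{Vote}(\Phi,Y,s,\rho)$, then $I_{L^c}Z$ is within Frobenius distance $102\|E\|_F$ of a matrix of rank at most $\rho-1+5b$.

*Proof.* Let $T$ be the row support of $Z$. Call a pass *active* if $\operatorname{rank}R\ge\rho$ and $w:=\|\widetilde R\|_F>\|E\|_F/\delta$. We show by induction that, as long as all passes have been active, the algorithm does not stop and $|L\setminus T|\le s$.

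Consider such a pass. Put $A=T\cup L$, so $|A|\le2s$ and $|A\cup\Delta|\le3s$. The first $\rho$ singular values of $\widetilde R$ are equal. Hence

$$\sqrt b\,\|\widetilde R\|\le\sqrt{b/\rho}\;w\le\delta w .$$

Also $\widetilde R=RO$ for some matrix $O$ with $\|O\|\le1$. Therefore $(I-P_A)\widetilde R=(I-P_A)EO$, and $\|P_A\widetilde R\|_F\ge(1-\delta)w$.

Write $c(S)=\sum_{i\in S}c_i$. Since scores vanish on $L$, inequality (4) gives

$$c(T)=c(A)\ge(1-3\delta)^2w^2,\qquad c(A\cup\Delta)\le(1+2\delta)^2w^2 .$$

In particular, the scores do not all vanish. Subtracting the two bounds yields

$$c(\Delta\setminus T)\le10\delta w^2=0.2w^2 .$$

By the choice of $\Delta$, we have $c(\Delta)\ge c(T)\ge0.88w^2$. Thus $c(\Delta\cap T)\ge0.68w^2$. In this pass, as in all earlier ones, the indices outside $T$ receive at most half as many votes as those in $T$.

An index receives at most one vote per pass and none after entering $L$, so $v_i<2$ always. The total vote of $T$ is therefore below $2s$, and the total vote outside $T$ is below $s$. Consequently $|L'\setminus T|\le s$ and $|L'|\le2s$. This completes the induction.

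The algorithm terminates, so there is a first pass that is not active. Let $L_0\subseteq L$ be the list at its start, and put $S=T\setminus L_0$. Then $|S\cup L_0|\le2s$. Clipping does not change the singular values with index at least $\rho$. The residual in this pass is therefore within $50\|E\|_F$ of rank at most $\rho-1$.

Let $B=(I-P_{L_0})\Phi_S$, and let $Z_S$ consist of the rows of $Z$ in $S$. The residual equals $BZ_S+(I-P_{L_0})E$. So $BZ_S$ is within $51\|E\|_F$ of rank at most $\rho-1$.

The matrix $B$ has at most $5b$ singular values below $1/2$. Indeed, the linear map $x\mapsto x'=(x,-\Phi_{L_0}^\dagger\Phi_Sx)$ satisfies $\|x'\|_2\ge\|x\|_2$ and $\Phi_{S\cup L_0}x'=Bx$. A subspace on which $\|Bx\|_2<\|x\|_2/2$ thus gives one of equal dimension for $\Phi_{S\cup L_0}$, and Lemma 2 applies.

Let $B^+$ be the pseudoinverse of $B$ truncated to singular values at least $1/2$. Then $\|B^+\|\le2$ and $\operatorname{rank}(I-B^+B)\le5b$. The identity

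$$Z_S=(I-B^+B)Z_S+B^+(BZ_S)$$

proves the claim for $L_0$. Deleting further rows increases neither rank nor error, so it also holds for $L$. ∎

The modes interact, because a bad direction in one mode can hide bands in all the others. The next theorem shows that the resulting loss is still of low rank.

**Theorem 2.** Assume the event of Lemma 1. Let $D\in\Sigma_{3k}$ be supported on $T_1\times\cdots\times T_d$ with $|T_j|\le3k_j$. Let $L_j=\mathrm{Vote}(\Phi_j,(\Phi(D)+E)_{(j)},3k_j,\rho_0)$, and let $D_L$ be the restriction of $D$ to $L_1\times\cdots\times L_d$. Then

$$D=D_L+\sum_{j=1}^dD_j+F,$$

where all terms are supported on $T_1\times\cdots\times T_d$ and

$$\operatorname{rank}(D_j)_{(j)}\le r,\qquad\|D_j\|_F\le d\|D\|_F,\qquad\|F\|_F\lesssim\|E\|_F .$$

The proof is in Appendix B. The remaining two steps of Algorithm 2 are controlled by the following lemmas, proved in Appendices C and D.

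**Lemma 3.** On the event of Lemma 1, there is $C_2\ge1$ depending only on $d$ such that, for all $X\in\Sigma_k$ and all $W$,

$$\|\mathrm{Dec}(W)-X\|_F\le C_2\|W-\Psi(X)\|_F .$$

**Lemma 4.** Fix the matrices $\Psi_j$ and $\varepsilon\in(0,1)$. If $C_3$ is large enough in terms of $d$ and $\varepsilon$, then with probability at least $0.97$, all lists $L$ with $|L_j|\le6k_j$ satisfy

$$\kappa\|H\|_F\le\|H\|_{\mathcal A}+\kappa\varepsilon\|H\|_L\qquad\text{for all }H, \tag{5}$$

$$\|H\|_{\mathcal A}\lesssim\|H\|_F\qquad\text{for all }H\in\mathcal V_L. \tag{6}$$

We can now prove the main result.

**Theorem 3.** For every $d\ge2$ there is a constant $C_d$ with the following property. For all $1\le k_j\le n_j$, the scheme (1) takes at most

$$C_d\,K\Big(1+\frac{\ell^d}{\min_jk_j}\Big)$$

separable measurements. With probability at least $0.9$, its mean squared column norm is at most $100$ and Algorithm 2 satisfies

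$$\|X^t-X\|_F\le2^{-t}\|X\|_F+C_d\big(\|E\|_F+\|e\|_2\big) \tag{7}$$

simultaneously for all $X\in\Sigma_k$, all $E$ and $e$, and all $t\ge0$. In particular, if $\min_jk_j\ge\ell^d$, then $2C_dK$ measurements suffice.

*Proof.* Take

$$\varepsilon=\frac1{4C_2d^2(1+\delta)^d}, \tag{8}$$

and choose $C_3$ by Lemma 4. By (2) and Markov's inequality, the bound on the column norms fails with probability at most $0.02$. Assume this bound and the events of Lemmas 1 and 4. Together they have probability at least $0.93$.

Let $\eta=\|E\|_F+\|e\|_2$ and $D=X-X^t\in\Sigma_{3k}$. Then $Y^t=\Phi(D)+E$ and $z^t=\mathcal A(\Psi(D))+e$. Decompose $D$ by Theorem 2 and put

$$W_0=\Psi(D-F)=\Psi(D_L)+\sum_j\Psi(D_j).$$

The first term lies in $\mathcal V_L$. The mode-$j$ unfolding of $\Psi(D_j)$ has rank at most $r$, so its nuclear norm is at most $\sqrt r\,\|\Psi(D_j)\|_F$. By (3),

$$\|W_0\|_L\le d^2(1+\delta)^d\|D\|_F .$$

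Since $\Psi(F)\in\mathcal V_T$, (3) and (6) give $\|\Psi(F)\|_{\mathcal A}\lesssim\eta$. Also $q^{-1/2}\|e\|_1\le\|e\|_2$. Hence

$$f(W_0)\le\frac{\kappa}{4C_2}\|D\|_F+O(\eta).$$

Inequality (5) makes $f$ coercive, so a minimizer $\widehat W$ exists. Applying (5) to $\widehat W-W_0$ and using the triangle inequality,

$$\kappa\|\widehat W-W_0\|_F\le f(\widehat W)+f(W_0)\le2f(W_0).$$

Because $\|W_0-\Psi(D)\|_F=\|\Psi(F)\|_F\lesssim\eta$, Lemma 3 now gives

$$\|X^{t+1}-X\|_F\le C_2\|\widehat W-\Psi(D)\|_F\le\tfrac12\|X^t-X\|_F+O(\eta).$$

Iterating proves (7). ∎

Even a known block requires $K$ linear measurements. The order in Theorem 3 is therefore optimal when $\min_jk_j\ge\ell^d$.

### C. COMPLEXITY

We count arithmetic operations and singular value decompositions. Each iterate has at most $2^dK$ nonzero entries, and each call of Algorithm 1 makes $O(k_j)$ passes. Step 3 of Algorithm 2 is a convex problem in $O(K\ell^d)$ variables. By (5) and the definition of $\|\cdot\|_L$, its minimizers lie in a ball of radius polynomial in the dimensions times $\|z^t\|_2$.

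The ellipsoid method therefore solves this problem to additive accuracy $\omega$ in time polynomial in the dimensions and $\log(2+\|z^t\|_2/\omega)$. The proof above shows that this adds only $O(\omega)$ to (7). For fixed $d$, an iteration thus costs a polynomial in $K$, $\sum_jn_j$ and the number of digits requested. The full tensor is never formed.

As in [1], exact recovery takes a number of iterations logarithmic in the dynamic range of the bands.

**Corollary 1.** Assume the event used in Theorem 3, zero noise and $X\ne0$. Let $\beta$ be the smallest norm of a nonzero band of $X$. After any $t>\log_2(2\|X\|_F/\beta)$ iterations, one least-squares solve recovers $X$ exactly.

*Proof.* The error is below $\beta/2$. In each mode, the $k_j$ largest bands of $X^t$ therefore include all nonzero bands of $X$. By (3) and (5), $\mathcal A\Psi$ is injective on tensors supported on the resulting block. ∎

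The dependence on $d$ disappears if patterns need only factor into two parts.

**Corollary 2.** Suppose the modes can be split into two nonempty groups such that the product of the $k_j$ in each group is at least $\log^2(e\,n_1\cdots n_d/K)$. Then there is a scheme with $CK$ measurements satisfying (7) with $C$ in place of $C_d$, where $C$ is absolute. Each pattern is a product of one factor per group, and an iteration takes time polynomial in $n_1\cdots n_d$.

*Proof.* Unfold $X$ along the split. The result is a block-sparse matrix whose block has $K$ entries. Apply Theorem 3 with $d=2$. ∎

### D. COMPARISON WITH OTHER SENSING SCHEMES

Suppose a decoder satisfies a bound of the form (7), with noise term $\tau$ times the Euclidean norm of the noise. Regard $\mathcal M(X')$ as a noisy measurement of $X$ and let $t\to\infty$. This gives

$$\|X-X'\|_F\le\tau\|\mathcal M(X-X')\|_2,\qquad X,X'\in\Sigma_k. \tag{9}$$

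A standard packing argument, given in Appendix E, shows that the second sketch in (1) cannot be dropped.

**Theorem 4.** Let $n_j\ge8k_j$ for all $j$. If a single Kronecker product $\mathcal M$ has mean squared column norm at most $1$ and satisfies (9), then its number of rows is at least

$$K\prod_{j=1}^d\frac{\log(n_j/8k_j)}{2\log(1+3\tau)} .$$

Dense Gaussian measurements satisfy (9) with $O(K+\ell\sum_jk_j)$ rows [9]. Their difficulty appears to be computational. We formalize this with the low-degree method [19], following its use for sparse regression in [20].

Let $n_j=n$ and $k_j=k$. Let $X$ be $K^{-1/2}$ times the indicator of a uniformly random block. Let $A_1,\dots,A_N$ be independent standard Gaussian tensors, and fix $0<\theta<1$. Under $\mathbb P_1$ one observes the $A_a$ together with

$$y_a=\theta\langle A_a,X\rangle+\sqrt{1-\theta^2}\,\xi_a ,$$

where the $\xi_a$ are independent standard normal variables. Under $\mathbb P_0$, instead, $y_a=\xi_a$.

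**Theorem 5.** Let $\gamma>0$, $n\ge2$ and $k\le n^{1/2-\gamma}$. Suppose an integer $\nu\ge1$ satisfies $(N+\nu)\nu^{d-1}\le K(\gamma\log n)^d$. Then every polynomial $p$ of degree at most $\nu$ in the observations satisfies

$$|\mathbb E_1p-\mathbb E_0p|\le(n^\gamma-1)^{-d/2}\sqrt{\operatorname{Var}_0p}\,.$$

The proof is in Appendix F. In this range, as $k\to\infty$, polynomials of degree $O(\log n)$ cannot even detect the block from $o(K\log n)$ Gaussian measurements. By contrast, Theorem 3 recovers it from $O(K)$ separable measurements once $k\ge\ell^d$.

## IV. ROBUSTNESS TO NOISE

### A. NOISY MODEL

Theorem 3 already covers arbitrary measurement noise, including noise chosen with knowledge of $\mathcal M$. For independent noise of variance $\sigma^2$ and $\min_jk_j\ge\ell^d$, it gives a limiting mean squared error of $O(\sigma^2K)$. The other two scenarios considered in [1] are approximately block-sparse signals and noise added before sensing. Both lead to an input $X\notin\Sigma_k$.

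### B. GUARANTEE FOR ARBITRARY SIGNALS

For such inputs the guarantee concerns each fixed tensor.

**Corollary 3.** Let $X$ be any tensor chosen independently of $\mathcal M$. With probability at least $0.8$, for all $E$, $e$ and $t$,

$$\|X^t-X\|_F\le2^{-t}\|X\|_F+C_d'\Big(\min_{X'\in\Sigma_k}\|X-X'\|_F+\|E\|_F+\|e\|_2\Big),$$

where $C_d'$ depends only on $d$.

*Proof.* A best approximation $X'$ is a restriction of $X$, so $\|X'\|_F\le\|X\|_F$. By (2) and Markov's inequality, $\|\mathcal M(X-X')\|_2^2\le20\|X-X'\|_F^2$ with probability at least $0.9$. Apply Theorem 3 to $X'$, treating $\mathcal M(X-X')$ as additional noise. ∎

For example, consider the power-law model of [1]. Suppose $|X(i_1,\dots,i_d)|\le(\max_ji_j)^{-\alpha}$ after unknown permutations of the modes, with $\alpha>d/2$. The tail outside the leading block of side $k$ has norm $O(k^{d/2-\alpha})$. For $k\ge\ell^d$, Corollary 3 gives error $O(N^{1/2-\alpha/d})$ from $N\asymp k^d$ noiseless measurements, with constants depending on $d$ and $\alpha$. For the extremal signal, this is the order obtained by keeping its $N$ largest entries.

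## V. CONCLUSION

For fixed order and block sides at least $\ell^d$, all block-sparse tensors can be recovered stably and in polynomial time from a constant number of separable measurements per block entry. The logarithmic oversampling required by the RIP is needed for only $O(\ell)$ directions per mode, and a second sketch can handle these separately.

Our constants are large, and we make no claim about performance at practical sizes. When some $k_j<\ell^d$, Theorem 3 still holds but we do not claim that it is optimal. Whether order $K+\sum_jk_j\log(en_j/k_j)$ can be reached efficiently for all block sizes remains open.

## APPENDIX

### A. PROOFS OF LEMMAS 1 AND 2

*Lemma 1.* Let $G$ be $m\times s$ with independent $N(0,1/m)$ entries and $s\le m$. Except with probability $2e^{-u^2/2}$, all its singular values lie within $(\sqrt s+u)/\sqrt m$ of $1$ [21].

Take $u=\delta\sqrt{M_j}/2$. For large $C_1$, a fixed set of at most $9k_j$ columns of $\Psi_j$ violates the claim with probability at most $2e^{-\delta^2M_j/8}$.

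For $\Phi_j$, define

$$h(G)=\Big(\sum_i\operatorname{dist}(\sigma_i(G),[1-\delta,1+\delta])^2\Big)^{1/2}.$$

Mirsky's inequality $\sum_i(\sigma_i(G)-\sigma_i(G'))^2\le\|G-G'\|_F^2$ shows that $h$ is $1$-Lipschitz. Taking $u=2$ above shows that $h$ has median zero when $m=m_j$, $s\le9k_j$ and $C_1$ is large. Gaussian concentration about the median [22] then gives

$$\mathbb P(h>\sqrt\ell)\le e^{-m_j\ell/2}.$$

A union bound over the at most $e^{9k_j\ell}$ sets in each mode proves both claims.

*Lemma 2.* Each singular value below $1/2$ contributes at least $0.48^2>1/5$ to the defect. This proves the first claim.

For (4), write $\Phi_S=U\operatorname{diag}(\sigma)V^T$ using only the nonzero singular values. Let $\sigma_i'$ be the point of $[1-\delta,1+\delta]$ nearest to $\sigma_i$. Then

$$\|\operatorname{diag}(\sigma-\sigma')U^TR\|_F\le\sqrt b\,\|R\|,\qquad\|U^TR\|_F=\|P_SR\|_F .$$

The triangle inequality gives (4). ∎

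### B. PROOF OF THEOREM 2

Fix $j$, and let $Z$ be the mode-$j$ unfolding of $D\times_{i\ne j}\Phi_i$. The input to Algorithm 1 is $\Phi_jZ+E_{(j)}$. By Theorem 1, $I_{L_j^c}Z$ is within $102\|E\|_F$ of a matrix of rank at most $r/d$.

Let $\Gamma_j$ project onto the leading left singular vectors of $I_{L_j^c}Z$. Use $\lfloor r/d\rfloor$ of them, or all those with nonzero singular value if there are fewer. They are supported on $T_j\setminus L_j$. Thus $\Pi_j=I_{T_j\setminus L_j}-\Gamma_j$ is an orthogonal projector, and

$$\|D\times_j\Pi_j\times_{i\ne j}\Phi_i\|_F\le102\|E\|_F .$$

Let $Q_i$ project onto the right singular vectors of $\Phi_iI_{T_i}$ with singular value at least $1/2$. By Lemma 2, $I_{T_i}-Q_i$ is a projector of rank at most $5\ell\le r/d$. Moreover, $Q_i=B_i\Phi_iI_{T_i}$ for a matrix $B_i$ with $\|B_i\|\le2$. Hence $F_j=D\times_j\Pi_j\times_{i\ne j}Q_i$ satisfies

$$\|F_j\|_F\le102\cdot2^{d-1}\|E\|_F .$$

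Telescoping over the modes other than $j$ gives

$$D\times_jI_{L_j^c}=F_j+D\times_j\Gamma_j+\sum_{i\ne j}D\times_j\Pi_j\times_{h<i,\,h\ne j}Q_h\times_i(I_{T_i}-Q_i). \tag{10}$$

Apart from $F_j$, the right side has one term for each mode. That term has rank at most $r/d$ in its mode and norm at most $\|D\|_F$.

Finally,

$$D-D_L=\sum_j\big(D\times_jI_{L_j^c}\big)\times_{i<j}I_{L_i}.$$

Substitute (10) into this identity. Coordinate projections increase neither mode ranks nor norms. Collect the $d$ low-rank terms belonging to mode $i$ into $D_i$, and the projected $F_j$ into $F$. All terms are supported on $T_1\times\cdots\times T_d$ and satisfy the stated bounds. ∎

### C. PROOF OF LEMMA 3

Put $\eta=\|W-\Psi(X)\|_F$, and let $L_j$ be the lists used by $\mathrm{Dec}$. Theorem 1 with $b=0$ and $\rho=1$ gives

$$\|X\times_jI_{L_j^c}\times_{i\ne j}\Psi_i\|_F\le102\eta .$$

The RIP in the other modes implies $\|X\times_jI_{L_j^c}\|_F\lesssim\eta$. Summing over $j$ gives $\|X-X_L\|_F\lesssim\eta$. By (3), $\|W-\Psi(X_L)\|_F\lesssim\eta$.

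The tensor $\Psi(\mathrm{Dec}(W))$ is the orthogonal projection of $W$ onto $\mathcal V_L$, which contains $\Psi(X_L)$. Therefore $\|\Psi(\mathrm{Dec}(W)-X_L)\|_F\lesssim\eta$. Another application of (3) finishes the proof. ∎

### D. PROOF OF LEMMA 4

Order the modes so that $k_1$ is largest. Put $M=\prod_jM_j$ and $M_j'=M/M_j$. We may assume $q\ge\Lambda$. Implied constants below do not depend on $\varepsilon$ or $C_3$.

**Step 1: sizes.** We have

$$\ell M_j\lesssim\Lambda,\qquad\ell M_j'\lesssim\Lambda,\qquad M_1'\log M\lesssim\Lambda. \tag{11}$$

The first bound follows from $k_j\le K/\min_ik_i$ and $d\ge2$. The second follows from $\ell M_j'\lesssim\ell^dK/k_j$. For the third, use $\log M\lesssim\ell+k_1^{1/d}$ and $\ell^{d-1}k_1^{1/d}\le\ell^d+k_1$.

Multiplying the first and third bounds gives $\ell M\log M\lesssim\Lambda^2$. The number of admissible lists is at most $\exp(6\ell\sum_jk_j)=e^{O(\Lambda)}$.

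**Step 2: a spectral bound.** Let $S=\sum_aG_a$. Write $S_{(j)}=A_jB_j^T$, where $A_j$ has columns $g_{a,j}$ and $B_j$ has columns $\bigotimes_{i\ne j}g_{a,i}$. The latter columns are independent and isotropic, with squared norm $M_j'$. The matrix Chernoff inequality [24, Thm. 5.1.1] gives

$$\mathbb E\|B_j\|^2\le2q+M_j'\log M_j'. \tag{12}$$

For a standard Gaussian matrix $\widetilde A$ of the same size as $A_j$ and a fixed $B_j$, one has [23, Prop. 10.1]

$$\mathbb E\|\widetilde AB_j^T\|\le\sqrt{M_j}\,\|B_j\|+\|B_j\|_F .$$

By Jensen's inequality, replacing Gaussian entries with signs costs at most a factor $\sqrt{\pi/2}$. Since $r\lesssim\ell$ and $\|B_j\|_F^2=qM_j'$, we obtain from (11)

$$r\big(\mathbb E\|S_{(j)}\|\big)^2\lesssim\ell\big(qM_j+qM_j'+M\log M\big)\lesssim q\Lambda. \tag{13}$$

**Step 3: proof of (5).** We use the small-ball method [17]. Inequality (5) is immediate if $\varepsilon\|H\|_L\ge\|H\|_F$. By homogeneity it suffices to show that $\|H\|_{\mathcal A}\ge\kappa$ on

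$$\mathcal H_L=\{H:\|H\|_F=1,\ \|H\|_L\le1/\varepsilon\}.$$

For a unit tensor $H$, the variable $\xi=\langle H,G_1\rangle$ satisfies $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3^d$. The latter follows by applying, one mode at a time, Minkowski's inequality and the bound $\mathbb E\langle g,x\rangle^4\le3\|x\|_2^4$ for a random sign vector $g$. The Paley–Zygmund inequality gives $\mathbb P(|\xi|\ge1/2)\ge\frac9{16}3^{-d}$. With $\chi(x)=\min\{|x|,1\}$, it follows that $\mathbb E\chi(\xi)\ge2\kappa$.

Define

$$\Omega_L=\sup_{H\in\mathcal H_L}\Big[\mathbb E\chi(\langle H,G_1\rangle)-\frac1q\sum_a\chi(\langle H,G_a\rangle)\Big].$$

Symmetrization, the contraction principle [22] and the symmetry of $G_a$ give

$$\mathbb E\Omega_L\le\frac2q\,\mathbb E\sup_{H\in\mathcal H_L}\langle H,S\rangle .$$

Let $P$ project orthogonally onto $\mathcal V_L$. It is a tensor product of orthogonal projectors, so $\|((I-P)S)_{(j)}\|\le2\|S_{(j)}\|$. If the $U_j$ attain the minimum defining $\|H\|_L$, then $H=PH+(I-P)\sum_jU_j$. Duality of the nuclear and spectral norms yields

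$$\langle H,S\rangle\le\|PS\|_F+\frac{2\sqrt r}{\varepsilon}\max_j\|S_{(j)}\|,\qquad H\in\mathcal H_L .$$

Here $\mathbb E\|PS\|_F^2=q\dim\mathcal V_L\le6^dqK$. Together with (13), this gives

$$\mathbb E\Omega_L\lesssim\varepsilon^{-1}\sqrt{\Lambda/q}.$$

For large $C_3$, therefore, $\mathbb E\Omega_L\le\kappa/2$. Changing one $G_a$ changes $\Omega_L$ by at most $1/q$, so the bounded-differences inequality gives $\mathbb P(\Omega_L>\kappa)\le e^{-\kappa^2q/2}$. A union bound over the lists proves (5) with probability at least $0.99$.

**Step 4: proof of (6).** By (11), (12) and Markov's inequality, $\|B_1\|^2\le Cq$ with probability at least $0.99$, where $C$ depends only on $d$. Condition on such a $B_1$.

Fix a unit tensor $H$ and signs $\zeta\in\{\pm1\}^q$. The sum $\sum_a\zeta_a\langle H,G_a\rangle$ is a linear combination of the independent signs in $A_1$. Its coefficients have Euclidean norm $\|H_{(1)}B_1\|_F\le\sqrt{Cq}$. By Hoeffding's inequality, it exceeds $uq$ with probability at most $e^{-u^2q/(2C)}$.

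For large $C_3$ there are at most $e^q$ admissible lists. The unit sphere of each $\mathcal V_L$ has a $1/2$-net of size at most $5^{6^dK}\le e^q$. Take a union bound over these nets and the $2^q$ sign vectors. For a sufficiently large $u$ depending only on $d$, with probability at least $0.99$ every net point satisfies $\|H\|_{\mathcal A}\le u$. Since $\|\cdot\|_{\mathcal A}$ is a seminorm, it is at most $2u$ on each sphere. ∎

### E. PROOF OF THEOREM 4

Write $\mathcal M=\Theta_1\otimes\cdots\otimes\Theta_d$, where $\Theta_j$ has $p_j$ rows. Rescale the factors so that each has mean squared column norm at most $1$. Fix $j$. In every other mode choose a column of norm at most $1$, and apply (9) to tensors supported on the corresponding mode-$j$ fiber. This gives

$$\|\Theta_j(x-x')\|_2\ge\|x-x'\|_2/\tau$$

for all $k_j$-sparse $x$ and $x'$.

At least $n_j/2$ columns of $\Theta_j$ have squared norm at most $2$. Among their indices there are at least $(n_j/8k_j)^{k_j/2}$ sets of size $k_j$ with pairwise intersections smaller than $k_j/2$ [8, Lemma 10.12]. On each set choose a vector $x$ with entries $\pm k_j^{-1/2}$ and $\|\Theta_jx\|_2^2\le2$. Such a choice exists by averaging over signs.

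These vectors are at mutual distance at least $1$. Their images are therefore $1/\tau$-separated in a ball of radius $\sqrt2$ in $\mathbb R^{p_j}$. Comparing volumes gives

$$(n_j/8k_j)^{k_j/2}\le(1+3\tau)^{p_j}.$$

Take logarithms and multiply the resulting bounds on the $p_j$. ∎

### F. PROOF OF THEOREM 5

Let $h_i$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation given $X$ is $\sum_i\theta^ih_i(\langle A_a,X\rangle)h_i(y_a)$. Its $i$th term has Hermite degree $2i$.

Let $\mathcal L$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto polynomials of degree at most $\nu$. For an independent copy $X'$ of $X$, orthogonality gives

$$\mathbb E_0\mathcal L^2=\sum_{i\le\nu/2}\binom{N+i-1}{i}\theta^{2i}\,\mathbb E\langle X,X'\rangle^i .$$

Let $o_j$ be the overlap of the two supports in mode $j$, so that $\langle X,X'\rangle=\prod_jo_j/K$. The $o_j$ are independent, and $\mathbb P(o_j=i)\le(k^2/n)^i\le n^{-2\gamma i}$. Put $\mu=(N+\nu)/K$ and $g(x)=\sum_{i\le\nu}x^i/i!$. Then

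$$\mathbb E_0\mathcal L^2\le\mathbb E\,g\Big(\mu\prod_jo_j\Big).$$

We have $g(x)\le e^x$ for $x\le\nu$, and $g(x)\le(ex/\nu)^\nu$ for $x\ge\nu$. In both cases $\log g(x)\le d\,\nu^{1-1/d}x^{1/d}$. The arithmetic–geometric mean inequality and the hypothesis give

$$\log g\Big(\mu\prod_jo_j\Big)\le(\nu^{d-1}\mu)^{1/d}\sum_jo_j\le\gamma\log n\sum_jo_j .$$

If some $o_j=0$, then $g=1$. Therefore

$$\mathbb E_0\mathcal L^2\le1+\Big(\sum_{i\ge1}n^{-\gamma i}\Big)^d=1+(n^\gamma-1)^{-d}.$$

Finally, $\mathbb E_1p-\mathbb E_0p=\mathbb E_0[(\mathcal L-1)(p-\mathbb E_0p)]$. The Cauchy–Schwarz inequality completes the proof. ∎
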